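\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{asump}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bV}{\mathbb V}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\mT}{\mathcal T}
\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}
\newcommand{\mG}{\mathcal G}
\newcommand{\bu}{\mathbf u}
\newcommand{\tS}{\widetilde S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\title{Multilevel inexact projections for convex variational problems:\\
a priori accuracy at a cost independent of the condition number}
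\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected gradient methods with multigrid preconditioners solve convex problems arising from partial differential equations (PDEs) in a mesh-independent number of steps.
Their cost bounds, however, grow with the condition number of the nonlinearity, and become superlinear in the number of unknowns when the energy degenerates.
We show that this dependence can be removed if the goal is the standard a priori error bound of the finite element method.
Consider any convex integrand with a $\beta$-Lipschitz gradient, piecewise constant in space on the initial mesh, and a solution in $H^{1+s}$ with $0<s\le1$ and $s<d/2$.
On a uniformly refined mesh with $N$ elements of size $h$, a randomized multilevel method reaches an expected energy error $O(\beta h^{2s})$ in $O(N)$ expected operations.
No strong convexity or isotropy is assumed, and the constants do not depend on the integrand.
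This covers the full rate of linear elements in three dimensions; in two dimensions the case $s=1$ holds up to logarithmic factors.
The method computes the equilibrium of a deliberately inexact projection whose inexactness is graded across the levels, and a strong Lyapunov property with absolute constants gives its convergence.
We also treat nonsmooth integrands, prescribed locally refined meshes, and Raviart--Thomas elements.
\end{abstract}

\section{Introduction}
Let $\Omega\subset\bR^d$, $d\ge2$, be a bounded Lipschitz polyhedron.
We are concerned with the constrained problem
\begin{equation}\label{prob}
\min_{\sigma}\ f(\sigma):=\int_\Omega\Psi(x,\sigma)\dd x
\qquad\text{subject to}\qquad B\sigma=g,
\end{equation}
where $\Psi(x,\cdot)$ is convex and $\langle B\sigma,v\rangle=\int_\Omega\sigma\cdot\nabla v\dd x$ for $v\in H^1_0(\Omega;\bR^m)$.
Let $F(x,\cdot)$ be the convex conjugate of $\Psi(x,\cdot)$ and $A=\nabla_\xi F$.
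A Lagrange multiplier $u^\star$ of \eqref{prob} minimizes
\begin{equation}\label{primal}
J(v)=\int_\Omega F(x,\nabla v)\dd x-\langle g,v\rangle ,
\end{equation}
that is, $-\dv A(x,\nabla u^\star)=g$, and the optimal flux is $\sigma^\star=A(x,\nabla u^\star)$.

Two constants usually govern the analysis.
If $\Psi$ is $\mu_f$-strongly convex, then $A$ is Lipschitz with constant $\beta=1/\mu_f$.
If also $\nabla\Psi$ is $L_f$-Lipschitz, then $F$ is strongly convex, and $\kappa=L_f/\mu_f$ is the condition number.
The first property alone gives the a priori estimate for a piecewise linear Galerkin solution $u_h^\star$ and its flux $\sigma_h^\star$ (cf.\ \cite{CP}):
\begin{equation}\label{apriori}
\frac1{2\beta}\|\sigma_h^\star-\sigma^\star\|^2_{L^2}\le J(u_h^\star)-J(u^\star)
\le\frac\beta2\min_{v_h}\|\nabla(u^\star-v_h)\|_{L^2}^2\le C\beta h^{2s}\|u^\star\|^2_{H^{1+s}} .
\end{equation}
Thus $\kappa$ is absent from the accuracy that the discretization promises.
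Indeed, \eqref{apriori} holds when $\kappa=\infty$, as for minimal surfaces, relaxed double-well energies, Hencky plasticity and degenerate anisotropic diffusion, whenever $u^\star\in H^{1+s}$.

The known bounds for the cost of reaching this accuracy do depend on $\kappa$.
Guo and Zou \cite{GZ} study the inexact projected preconditioned gradient descent (IPPGD) method, in which the Schur complement $S=BM^{-1}B^T$ of a metric $M$ is replaced by an approximation $\tS\succcurlyeq S$.
Under assumptions on the sequence of metrics, and with an inexactness that is small in terms of $\kappa$, they prove linear convergence to a biased equilibrium with a factor of the form $1-c\kappa^{-4}$.
Accelerated methods for affine constraints need a number of steps of order $\sqrt\kappa$ \cite{SCKR,CW}.
Nonlinear multigrid and subspace correction methods \cite{TX,CHW} and adaptive methods of optimal complexity \cite{GHPS,BGLP} have mesh-independent constants which again depend on $\kappa$.
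Without strong convexity, mesh-independent rates are sublinear \cite{Park,JLLO}.
For a mesh with $N$ elements, the best bound that we know for the whole class is that of Nesterov's method \cite{Nes} with a Poisson preconditioner:
\[
N\min\{\sqrt\kappa,\,h^{-s}\}\quad\text{operations, up to logarithms.}
\]
For a degenerate problem with $d=3$ and $s=1$ this is $N^{4/3}$.

Better bounds are available under further structure.
Graph algorithms handle high contrast in almost linear time \cite{ST,CKL}, provided that the energy is a sum of functions of scalar edge variables; general anisotropic or vector-valued integrands are not of this form.
The barrier method of \cite{Loi} has nearly linear cost under regularity hypotheses that include a reverse H\"older inequality along the central path, given a nearly linear solver for its Newton systems.

Our starting point is a suggestion in \cite{GZ}: the bias of an inexact projection is harmless if it is matched to the mesh size, and accepting it may speed up the computation.
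We show that a suitably designed bias removes $\kappa$ from the cost altogether.

\begin{theorem}\label{thm_main}
Let $F(x,\cdot)$ be convex with a $\beta$-Lipschitz gradient, and let $F(\cdot,\xi)$ be constant on each element of an initial mesh $\mT_0$.
Suppose that \eqref{primal} has a minimizer $u^\star\in H^1_0\cap H^{1+s}(\Omega;\bR^m)$, where $0<s\le1$ and $s<d/2$.
Given $\beta$ and the load vector on a uniform refinement of $\mT_0$ with $N$ elements of size $h$, Algorithm \ref{alg_fmg} uses at most $CN$ expected operations and returns a piecewise linear $u_h$ such that, with $\sigma_h=A(x,\nabla u_h)$,
\[
\frac1{2\beta}\bE\|\sigma_h-\sigma^\star\|_{L^2}^2\le\bE\,[J(u_h)-J(u^\star)]\le C\beta h^{2s}\|u^\star\|^2_{H^{1+s}} .
\]
Here an evaluation of $A$ counts as one operation, and $C$ depends only on $\mT_0$, $d$, $m$ and $s$.
For $d=2$ and $s=1$, the same holds with an extra factor $\log(2N)$ in the error and $\log^3(2N)$ in the cost.
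\end{theorem}

In this sense every such problem is as cheap as the Poisson equation, up to a constant that does not depend on the nonlinearity.
The method has three parts.
First, we choose $\tS-S$ to be large on fine scales and small on coarse scales, so that the bias has the order of \eqref{apriori}.
Second, we introduce a flow that approaches the biased equilibrium at unit rate for every convex $F$.
The flow is stiff only on coarse levels, which must therefore be visited very often.
Third, we make these visits cheap by evaluating the nonlinearity on one random fine element in each coarse element.

The individual tools are known.
The sampling is a stratified form of the variance reduction of Johnson and Zhang \cite{JZ}, and our one-step estimate follows the pattern of \cite{JZ,XZ}; block coordinate versions appear in \cite{ZYWAL,KQR}.
Random selection of subspaces is studied in \cite{GO}, the multilevel operator is a reweighted Bramble--Pasciak--Xu (BPX) operator \cite{BPX}, and nested iteration is classical \cite{Bra}.
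The bias acts like the scale-dependent viscosities of \cite{Tad,Gue}, and the weakness of standard coarse-grid corrections for nonelliptic problems is well documented \cite{Yav}.
To our knowledge, the combination and the resulting complexity bounds are new.

Theorem \ref{thm_main} concerns the a priori bound \eqref{apriori}, which may exceed the actual Galerkin error of a particular problem.
It does not assert convergence to the exact discrete minimizer at a rate independent of $\kappa$.

Section \ref{sec_method} describes the projection, the flow and the algorithm, and Section \ref{sec_prelim} collects preliminaries.
Section \ref{sec_eq} identifies the equilibrium and estimates its bias.
Sections \ref{sec_cont} and \ref{sec_disc} prove convergence at the continuous and discrete levels.
Section \ref{sec_app} contains the applications, including the proof of Theorem \ref{thm_main}, and the last section concludes.

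\section{The proposed inexact projection and flow}\label{sec_method}
In this section, we fix a multilevel setting that covers all our applications and then derive the method.

\subsection{The multilevel setting}
Let $\mT_0,\dots,\mT_L$ be nested finite partitions of $\Omega$ into sets of positive measure, and let $N_\ell=\#\mT_\ell$.
Let $\bV$ be the space of $\bR^q$-valued fields that are constant on the elements of $\mT_L$.
Let $\bQ_0\subset\dots\subset\bQ_L$ be finite-dimensional spaces with inclusions $I_\ell:\bQ_\ell\to\bQ_L$, and let $D:\bQ_L\to\bV$ be linear.
The main example is the gradient on linear finite elements.
For $\sigma\in L^2(\Omega;\bR^q)$ define $B\sigma\in\bQ_L'$ by
\[
\langle B\sigma,v\rangle=\int_\Omega\sigma\cdot Dv\dd x ,
\]
so that $B^T=D$.
A metric is a positive scalar function $M$, with norm $\|\sigma\|_M^2=\int_\Omega M|\sigma|^2\dd x$.
Its Schur complements are $S=BM^{-1}B^T$ and $S_\ell=I_\ell^TSI_\ell$, so $\langle Sv,v\rangle=\|Dv\|^2_{M^{-1}}$.

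\begin{asump}\label{asump}
The following conditions hold.
\begin{itemize}
\item[\textbf{(H1)}] $F(x,\cdot):\bR^q\to\bR$ is convex and differentiable, and its gradient $A(x,\cdot)$ is $M(x)^{-1}$-Lipschitz.
The functions $F(\cdot,\xi)$ and $M$ are constant on the elements of $\mT_L$.
\item[\textbf{(H2)}] $2N_{\ell-1}\le N_\ell\le C_0N_{\ell-1}$, and $Dv$ is constant on the elements of $\mT_\ell$ for $v\in\bQ_\ell$.
On each level we are given a symmetric positive definite (SPD) operator $\tS_\ell\succcurlyeq S_\ell$.
\item[\textbf{(H3)}] $\dim\bQ_\ell=O(N_\ell)$.
It takes $O(N_\ell)$ operations to apply $\tS_\ell^{-1}$, to apply the inclusion $\bQ_{\ell-1}\to\bQ_\ell$ or its transpose, and to apply $I_\ell^TB$ to a field that is piecewise constant on $\mT_\ell$.
It takes $O(1)$ operations to evaluate $A$ at a point, or $Dv|_K$ for $v\in\bQ_\ell$ and $K\in\mT_\ell$.
\end{itemize}
\end{asump}

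We count real arithmetic operations, and drawing a uniform random number counts as one operation.
Condition (H1) says that $\Psi$ is $1$-strongly convex in the metric $M$.
No lower bound on the convexity of $F$ is imposed, and (H2) has no lower bound on $S_\ell$ in terms of $\tS_\ell$.
A scaled diagonal of $S_\ell$ is an admissible $\tS_\ell$ for finite elements.

Given a load $g\in\bQ_L'$ and an offset $z\in\bV$, which will carry inhomogeneous data, we put
\[
J(v)=\int_\Omega F(x,z+Dv)\dd x-\langle g,v\rangle,\qquad \sigma(v)=A(x,z+Dv).
\]
Then $J'(v)=B\sigma(v)-g$.
The corresponding constrained problem is to minimize $f(\sigma)=\int_\Omega(\Psi(x,\sigma)-z\cdot\sigma)\dd x$ over $\bV$ subject to $B\sigma=g$.

\subsection{The inexact projection operator}
For the constraint $B\sigma=g$, the inexact projection and the flow of \cite{GZ} with step size $\alpha>0$ read
\begin{equation}\label{ippgd}
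\widetilde P\sigma=\sigma-M^{-1}B^T\tS^{-1}(B\sigma-g),\qquad
\sigma'+\sigma-\widetilde P\big(\sigma-\alpha M^{-1}\nabla f(\sigma)\big)=0 .
\end{equation}
Given weights $\lambda_\ell\in(0,1]$, we choose
\begin{equation}\label{Stilde}
\tS=S+\alpha^{-1}R,\qquad R^{-1}=\sum_{\ell=0}^L\lambda_\ell^{-1}I_\ell\tS_\ell^{-1}I_\ell^T .
\end{equation}
Our main choice is $\lambda_\ell=(N_\ell/N_L)^\theta$ with $0<\theta\le1$.
Thus $R^{-1}$ is a BPX operator with amplified coarse levels.
The operator $\tS$ only defines the equilibrium; the algorithm never inverts it.

\subsection{The flow and its discretization}
We keep the multiplier in decomposed form.
For $\bu=(u_0,\dots,u_L)\in\bQ_0\times\dots\times\bQ_L$ we write $u=\sum_\ell u_\ell$ and define
\begin{equation}\label{Phi}
\tn{\bu}^2=\sum_{\ell=0}^L\lambda_\ell\|u_\ell\|^2_{\tS_\ell},\qquad
\Phi(\bu)=J(u)+\frac12\tn{\bu}^2 .
\end{equation}
Lemma \ref{lem_eq} shows that the minimizer of $\Phi$ gives the equilibrium of \eqref{ippgd}.
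We approach it by the gradient flow of $\Phi$ in the norm $\tn{\cdot}$:
\begin{equation}\label{flow}
u_\ell'+u_\ell+\lambda_\ell^{-1}\tS_\ell^{-1}I_\ell^T\big(B\sigma(u)-g\big)=0,\qquad 0\le\ell\le L .
\end{equation}
The equation on level $\ell$ has stiffness up to order $\lambda_\ell^{-1}$, so each level needs its own time step.

An exact evaluation of $I_\ell^TB\sigma(u)$ involves all $N_L$ fine elements, even when $\ell=0$.
We replace it by a random quadrature.
Write $|K|_M=\int_KM^{-1}\dd x$.
For each $K\in\mT_\ell$, choose an element $T_K\in\mT_L$ inside $K$, taking $T$ with probability $|T|_M/|K|_M$.
For $\rho\in\bV$ define $\widehat B_\ell\rho\in\bQ_\ell'$ by
\begin{equation}\label{Bhat}
\langle\widehat B_\ell\rho,v\rangle=\sum_{K\in\mT_\ell}|K|_M\,(M\rho)|_{T_K}\cdot Dv|_K .
\end{equation}
Finally, fix step sizes $\eta_\ell>0$, and define a pseudo time step $\tau$ and probabilities $p_\ell$, by
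\begin{equation}\label{steps}
\sum_{\ell=0}^L\eta_\ell\le\frac1{16},\qquad
\frac1\tau=\sum_{\ell=0}^L\frac1{\eta_\ell\lambda_\ell},\qquad p_\ell=\frac{\tau}{\eta_\ell\lambda_\ell}.
\end{equation}

\begin{algo}[One cycle]\label{alg_cycle}
Given $\bu^0$, let $n=\lceil4/\tau\rceil$.
\begin{enumerate}
\item Compute $\sigma(u^0)$ on $\mT_L$, and $r_\ell=I_\ell^T(B\sigma(u^0)-g)$ for all $\ell$.
\item For $k=0,\dots,n-1$, draw a level $\ell$ with probability $p_\ell$ and an operator $\widehat B_\ell$, independently of the past. Set
\[
\psi_\ell^k=\lambda_\ell u_\ell^k+\tS_\ell^{-1}\Big(r_\ell+\widehat B_\ell\big(\sigma(u^k)-\sigma(u^0)\big)\Big),\qquad
u_\ell^{k+1}=u_\ell^k-\eta_\ell\psi_\ell^k ,
\]
and leave the other components unchanged.
\item Return $\bar\bu=n^{-1}\sum_{k=0}^{n-1}\bu^k$.
\end{enumerate}
\end{algo}

In expectation, each update is a forward Euler step of length $\tau$ for \eqref{flow}.

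\section{Preliminaries for the analysis}\label{sec_prelim}

\subsection{Convexity and Lipschitz properties}
From now on we omit the argument $x$.
For $\xi,\xi'\in L^2(\Omega;\bR^q)$ define the Bregman divergence
\[
\mD(\xi,\xi')=\int_\Omega\big(F(\xi)-F(\xi')-A(\xi')\cdot(\xi-\xi')\big)\dd x .
\]

\begin{lemma}\label{lem_breg}
Under {\rm(H1)}, for all $\xi,\xi',\zeta\in L^2(\Omega;\bR^q)$ there hold
\begin{subequations}
\begin{align}
&\tfrac12\|A(\xi)-A(\xi')\|_M^2\le\mD(\xi,\xi')\le\tfrac12\|\xi-\xi'\|^2_{M^{-1}},\label{breg1}\\
&\mD(\xi+\zeta,\xi')\le2\mD(\xi,\xi')+\|\zeta\|^2_{M^{-1}}.\label{breg2}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
The inequalities \eqref{breg1} follow by integrating \cite[Theorem 2.1.5]{Nes}.
Next,
\[
\mD(\xi+\zeta,\xi')=\mD(\xi,\xi')+\int_\Omega(A(\xi)-A(\xi'))\cdot\zeta\dd x+\mD(\xi+\zeta,\xi).
\]
By Young's inequality and \eqref{breg1}, the integral is at most $\mD(\xi,\xi')+\frac12\|\zeta\|^2_{M^{-1}}$, and the last term is at most $\frac12\|\zeta\|^2_{M^{-1}}$.
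\end{proof}

\begin{lemma}\label{lem_sample}
Under {\rm(H1)} and {\rm(H2)}, every $\rho\in\bV$ satisfies
\[
\bE\,\widehat B_\ell\rho=I_\ell^TB\rho,\qquad
\|I_\ell^TB\rho\|^2_{\tS_\ell^{-1}}\le\bE\|\widehat B_\ell\rho\|^2_{\tS_\ell^{-1}}\le\|\rho\|_M^2 .
\]
\end{lemma}
\begin{proof}
Let $v\in\bQ_\ell$.
Since $|T|_M\,M|_T=|T|$ for $T\in\mT_L$, and $Dv$ is constant on each $K\in\mT_\ell$, the expectation of \eqref{Bhat} is $\int_\Omega\rho\cdot Dv\dd x$.
By the Cauchy--Schwarz inequality and $S_\ell\preccurlyeq\tS_\ell$,
\[
\langle\widehat B_\ell\rho,v\rangle^2\le\Big(\sum_{K\in\mT_\ell}|K|_M\,\big|(M\rho)|_{T_K}\big|^2\Big)\|v\|^2_{\tS_\ell}.
\]
The sum has expectation $\|\rho\|_M^2$, which gives the second inequality.
The first one is Jensen's inequality.
\end{proof}

\subsection{Outline of proof}
The weights $\lambda_\ell$ must meet two competing demands.
Suppose that the solution can be approximated on level $\ell$ with error of order $N_\ell^{-a}$.
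By Lemma \ref{lem_bias}, the bias in energy is then at most of order $\sum_\ell\lambda_\ell N_\ell^{-2a}$.
By Theorem \ref{thm_cycle}, the distance to the equilibrium, measured by $\Phi$, is halved at a cost of roughly $\sum_\ell N_\ell/\lambda_\ell$.
For $\lambda_\ell=(N_\ell/N_L)^\theta$, both sums are geometric and dominated by the finest level when
\[
2a<\theta<1 .
\]
On uniform meshes $a=s/d$, which explains the condition $s<d/2$.
Nested iteration then reduces the number of cycles on each mesh to a constant.

\section{Inexactness estimates and equilibrium}\label{sec_eq}
Assumption \ref{asump} is in force in Sections \ref{sec_eq}--\ref{sec_disc}.
The function $\Phi$ is $1$-strongly convex in $\tn{\cdot}$, so it has a unique minimizer $\bu^\lambda$.
With $\sigma^\lambda=\sigma(u^\lambda)$, the optimality condition is
\begin{equation}\label{opt}
\lambda_\ell u_\ell^\lambda+\tS_\ell^{-1}I_\ell^T(B\sigma^\lambda-g)=0,\qquad0\le\ell\le L .
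\end{equation}
The next lemma relates $\bu^\lambda$ to the IPPGD method.
It is the only place where $\Psi$ needs to be differentiable, and the later proofs do not use it.

\begin{lemma}\label{lem_eq}
Suppose that $\Psi(x,\cdot)$ is finite and differentiable.
For every $\alpha>0$, the flow \eqref{ippgd} with the choice \eqref{Stilde} has the unique equilibrium $\sigma^\lambda$.
\end{lemma}
\begin{proof}
A field $\sigma\in\bV$ is an equilibrium if and only if $\nabla f(\sigma)=B^Tv$, where $v$ is defined by
\[
\alpha\tS v=g-B\sigma+\alpha BM^{-1}\nabla f(\sigma).
\]
Given the first equation, the second is equivalent to $\alpha(\tS-S)v=g-B\sigma$.
The first equation itself means $\sigma=\sigma(v)$.
Hence the equilibria are the fields $\sigma(v)$ with $J'(v)+Rv=0$.
This equation has at most one solution, since $J$ is convex and $R$ is SPD.
Dividing \eqref{opt} by $\lambda_\ell$ and summing over $\ell$ gives $u^\lambda+R^{-1}J'(u^\lambda)=0$, so $u^\lambda$ is that solution.
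\end{proof}

We call $\xi^\star\in L^2(\Omega;\bR^q)$ an \emph{exact field} if $BA(\xi^\star)=g$ in $\bQ_L'$.
The gradient of a solution of the PDE is an example.
For an exact field, $\langle g,v\rangle=\int_\Omega A(\xi^\star)\cdot Dv\dd x$.
Therefore $\Phi$ differs by a constant from the nonnegative function
\begin{equation}\label{Phihat}
\widehat\Phi(\bu)=\mD(z+Du,\xi^\star)+\frac12\tn{\bu}^2 .
\end{equation}

\begin{lemma}[Bias]\label{lem_bias}
Let $\xi^\star$ be an exact field.
For any $v_\ell\in\bQ_\ell$, $0\le\ell\le L$, with $v_{-1}=0$, there holds
\[
\|\sigma^\lambda-A(\xi^\star)\|_M^2\le2\min\widehat\Phi\le\|z+Dv_L-\xi^\star\|^2_{M^{-1}}+\sum_{\ell=0}^L\lambda_\ell\|v_\ell-v_{\ell-1}\|^2_{\tS_\ell}.
\]
\end{lemma}
\begin{proof}
Apply the lower bound in \eqref{breg1} at $\bu^\lambda$, and the upper bound at the vector with components $v_\ell-v_{\ell-1}$, whose sum is $v_L$.
\end{proof}

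\section{The convergence at the continuous level}\label{sec_cont}
We use the Lyapunov function and the gap
\[
\mE(\bu)=\frac12\tn{\bu-\bu^\lambda}^2,\qquad\mG(\bu)=\Phi(\bu)-\Phi(\bu^\lambda).
\]

\begin{lemma}\label{lem_gap}
For every $\bu$ there hold
\begin{subequations}
\begin{align}
&\mG(\bu)\ge\mE(\bu)+\tfrac12\|\sigma(u)-\sigma^\lambda\|_M^2,\label{gap1}\\
&\langle\Phi'(\bu),\bu-\bu^\lambda\rangle\ge\mG(\bu)+\mE(\bu).\label{gap2}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Since $\Phi'(\bu^\lambda)=0$, the gap equals the Bregman divergence of $\Phi$, which is $\mD(z+Du,z+Du^\lambda)+\mE(\bu)$.
So \eqref{gap1} follows from \eqref{breg1}.
The inequality \eqref{gap2} is the $1$-strong convexity of $\Phi$.
\end{proof}

\begin{theorem}[Exponential convergence]\label{thm_cont}
Every solution of \eqref{flow} exists for all $t\ge0$ and satisfies
\[
\frac{\dd}{\dd t}\mE\le-\mE-\mG\le-2\mE .
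\]
\end{theorem}
\begin{proof}
The vector field is globally Lipschitz, and $\frac{\dd}{\dd t}\mE=-\langle\Phi'(\bu),\bu-\bu^\lambda\rangle$.
Now apply Lemma \ref{lem_gap}.
\end{proof}

By \eqref{gap1}, the dissipation $\mG$ controls the flux error with an absolute constant, although it may control the gradient error only very weakly.
The sampling error of Algorithm \ref{alg_cycle} involves only fluxes, which is why no strong convexity of $F$ is needed.

\section{The convergence at the discrete level}\label{sec_disc}

\subsection{Analysis of one cycle}
Write $\mE_k=\mE(\bu^k)$, $\mG_k=\mG(\bu^k)$ and $\sigma^k=\sigma(u^k)$.
Let $\bE_k$ denote the expectation conditional on $\bu^0,\dots,\bu^k$.

\begin{theorem}[Discrete strong Lyapunov property]\label{thm_lyap}
Under \eqref{steps}, the iterates of Algorithm \ref{alg_cycle} satisfy
\begin{equation}\label{lyap}
\frac{\bE_k\mE_{k+1}-\mE_k}{\tau}\le-\mE_k-\frac34\mG_k+\frac18\mG_0 .
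\end{equation}
\end{theorem}
\begin{proof}
For the analysis, we draw $\widehat B_\ell$ and define $\psi_\ell^k$ for every $\ell$, independently of the selected level.
By Lemma \ref{lem_sample} and \eqref{opt}, the mean $\bar\psi_\ell=\bE_k\psi_\ell^k$ is
\[
\bar\psi_\ell=\lambda_\ell u_\ell^k+\tS_\ell^{-1}I_\ell^T(B\sigma^k-g)
=\lambda_\ell(u_\ell^k-u_\ell^\lambda)+\tS_\ell^{-1}I_\ell^TB(\sigma^k-\sigma^\lambda).
\]
The first expression shows that $\tS_\ell\bar\psi_\ell$ is the partial derivative of $\Phi$ with respect to $u_\ell$ at $\bu^k$.
The second, together with $\lambda_\ell\le1$, Lemma \ref{lem_sample} and \eqref{gap1}, gives
\[
\|\bar\psi_\ell\|^2_{\tS_\ell}\le2\lambda_\ell\|u_\ell^k-u_\ell^\lambda\|^2_{\tS_\ell}+2\|\sigma^k-\sigma^\lambda\|_M^2\le4\mG_k .
\]
The variance of $\psi_\ell^k$ is at most the second moment of its random term.
Hence, again by Lemma \ref{lem_sample} and \eqref{gap1},
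\[
\bE_k\|\psi_\ell^k-\bar\psi_\ell\|^2_{\tS_\ell}\le\|\sigma^k-\sigma^0\|_M^2
\le2\|\sigma^k-\sigma^\lambda\|_M^2+2\|\sigma^0-\sigma^\lambda\|_M^2\le4\mG_k+4\mG_0 .
\]
Thus $\bE_k\|\psi_\ell^k\|^2_{\tS_\ell}\le8\mG_k+4\mG_0$ for every $\ell$.
Expanding the square and using $p_\ell\lambda_\ell\eta_\ell=\tau$, we obtain
\begin{align*}
\bE_k\mE_{k+1}-\mE_k
&=\sum_{\ell=0}^Lp_\ell\lambda_\ell\Big(-\eta_\ell\langle\tS_\ell\bar\psi_\ell,u_\ell^k-u_\ell^\lambda\rangle+\frac{\eta_\ell^2}2\bE_k\|\psi_\ell^k\|^2_{\tS_\ell}\Big)\\
&\le-\tau\langle\Phi'(\bu^k),\bu^k-\bu^\lambda\rangle+\tau(4\mG_k+2\mG_0)\sum_{\ell=0}^L\eta_\ell .
\end{align*}
The claim follows from \eqref{gap2} and $\sum_\ell\eta_\ell\le1/16$.
\end{proof}

\begin{theorem}[Linear convergence and cost]\label{thm_cycle}
Under \eqref{steps}, for every input $\bu^0$ the output of Algorithm \ref{alg_cycle} satisfies
\begin{equation}\label{half}
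\bE\,\mG(\bar\bu)\le\tfrac12\mG(\bu^0).
\end{equation}
The expected number of operations is at most
\begin{equation}\label{work}
C\sum_{\ell=0}^L\frac{(L-\ell+1)N_\ell}{\eta_\ell\lambda_\ell},
\end{equation}
where $C$ depends only on $q$ and the constants in {\rm(H3)}.
\end{theorem}
\begin{proof}
Take expectations in \eqref{lyap} and sum over $k<n$.
Since $\mE_0\le\mG_0$ and $n\tau\ge4$,
\[
\frac34\cdot\frac1n\sum_{k=0}^{n-1}\bE\,\mG_k\le\frac{\mE_0}{n\tau}+\frac18\mG_0\le\frac38\mG_0 .
\]
The convexity of $\mG$ gives \eqref{half}.

We turn to the cost.
By (H2), $\sum_{i\le\ell}N_i\le2N_\ell$.
So Step 1 takes $O(N_L)$ operations, with the $r_\ell$ obtained by successive restriction.
In $O(N_L)$ operations we also build alias tables \cite{Vose} for the distribution $(p_\ell)$ and, for each element $K$ of each level below $L$, for the distribution $|K'|_M/|K|_M$ on its children $K'$.
Such a table has linear setup cost and produces a sample in $O(1)$ operations.

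Consider an update on level $\ell$.
We form $w=\sum_{i\le\ell}u_i^k\in\bQ_\ell$ by successive prolongation in $O(N_\ell)$ operations.
For each $K\in\mT_\ell$ we draw a chain of children $K\supset K_{\ell+1}\supset\dots\supset K_L=T_K$.
The probabilities telescope, so $T_K$ has the required distribution.
Along the way we evaluate
\[
Du^k|_{T_K}=Dw|_K+\sum_{i>\ell}Du_i^k|_{K_i},
\]
and then $\sigma^k|_{T_K}$, in $O(L-\ell+1)$ operations.
By (H3), assembling \eqref{Bhat} and applying $\tS_\ell^{-1}$ take $O(N_\ell)$ operations.
To obtain the average in Step 3, whenever $u_\ell$ is about to change we add it to an accumulator, multiplied by the number of iterates in which it had this value.
We do the same for all components at the end.
So the update costs $O((L-\ell+1)N_\ell)$.

Since $\tau\le1$, the expected number of updates on level $\ell$ is $np_\ell\le5/(\eta_\ell\lambda_\ell)$.
Summing over $\ell$ gives \eqref{work}, whose last term absorbs the setup cost.
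\end{proof}

For $0<\theta\le1$ and $j=L-\ell$, we now fix
\begin{equation}\label{choice}
\lambda_\ell=\Big(\frac{N_\ell}{N_L}\Big)^\theta,\qquad
\eta_\ell=\frac1{16(j+1)(j+2)}\ \text{ if }\theta<1,\qquad
\eta_\ell=\frac1{16(L+1)}\ \text{ if }\theta=1 .
\end{equation}
These step sizes satisfy \eqref{steps}.
As $N_\ell/\lambda_\ell\le2^{-j(1-\theta)}N_L$, the sum in \eqref{work} is bounded by an absolute multiple of
\begin{equation}\label{W}
W_L=(1-\theta)^{-4}N_L\ \text{ if }\theta<1,\qquad W_L=(L+1)^3N_L\ \text{ if }\theta=1 .
\end{equation}

\subsection{Nested iteration}
Suppose now that $F(\cdot,\xi)$ and $M$ are constant on the elements of $\mT_0$, and that we are given offsets $z_i$ that are constant on the elements of $\mT_i$, $0\le i\le L$.
Then the hierarchy truncated at level $i$, with the offset $z_i$ and the load $I_i^Tg$, also satisfies Assumption \ref{asump}.
We call it \emph{stage $i$}, and use there the parameters \eqref{choice} with $i$ in place of $L$.

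\begin{algo}[Nested iteration]\label{alg_fmg}
Let $n_0=\lceil\log_2(4C_0)\rceil$.
For $i=0,\dots,L$, run $n_0$ successive cycles of Algorithm \ref{alg_cycle} at stage $i$.
Start from zero if $i=0$, and otherwise from the result of stage $i-1$ with a zero component appended.
Return the sum $u$ of the components obtained at stage $L$.
\end{algo}

\begin{theorem}[Accuracy and total cost]\label{thm_fmg}
In this setting, let $\xi^\star$ be an exact field and let $v_\ell\in\bQ_\ell$ be arbitrary.
With $v_{-1}=0$ and $z_{-1}=z_0$, put
\begin{equation}\label{e}
e_\ell^2=\|z_\ell+Dv_\ell-\xi^\star\|^2_{M^{-1}}+\|v_\ell-v_{\ell-1}\|^2_{\tS_\ell}+\|z_\ell-z_{\ell-1}\|^2_{M^{-1}} .
\end{equation}
Then the output of Algorithm \ref{alg_fmg} satisfies
\begin{equation}\label{fmg}
\bE\,\mD(z_L+Du,\xi^\star)\le2\sum_{\ell=0}^L\Big(\frac{N_\ell}{N_L}\Big)^\theta e_\ell^2 .
\end{equation}
The expected cost is at most $CW_L$, where $C$ depends only on $q$, $C_0$ and the constants in {\rm(H3)}.
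\end{theorem}
\begin{proof}
Let $\omega_\ell=(N_\ell/N_L)^\theta$ and $\Sigma=\sum_{\ell\le L}\omega_\ell e_\ell^2$.
The weights at stage $i$ are $\omega_\ell/\omega_i$.
Let $\widehat\Phi_i$ be the function \eqref{Phihat} of that stage, and let $Y_i$ be its expected value at the end of the stage, with $Y_{-1}=0$.
Lemma \ref{lem_bias} gives
\[
0\le\min\widehat\Phi_i\le\frac{\Sigma}{2\omega_i}.
\]

We claim that the expected value of $\widehat\Phi_i$ at the start of stage $i$ is at most $2Y_{i-1}+e_i^2$.
For $i\ge1$ this follows from \eqref{breg2} with $\zeta=z_i-z_{i-1}$, because the weights decrease from one stage to the next.
For $i=0$, it follows from \eqref{breg1} and $S_0\preccurlyeq\tS_0$:
\[
\mD(z_0,\xi^\star)\le\|z_0+Dv_0-\xi^\star\|^2_{M^{-1}}+\|Dv_0\|^2_{M^{-1}}\le e_0^2 .
\]

Applying \eqref{half} conditionally to each of the $n_0$ cycles, and using $e_i^2\le\Sigma/\omega_i$, we get
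\[
Y_i\le\frac{\Sigma}{2\omega_i}+\frac{2Y_{i-1}+e_i^2}{4C_0}\le\frac\Sigma{\omega_i}+\frac{Y_{i-1}}{2C_0}.
\]
Thus $\omega_0Y_0\le\Sigma$.
Since $\omega_i\le C_0\omega_{i-1}$, also $\omega_iY_i\le\Sigma+\frac12\omega_{i-1}Y_{i-1}$ for $i\ge1$.
Hence $Y_L\le2\Sigma$, which implies \eqref{fmg}.
The cost bound follows from \eqref{W} and $\sum_{i\le L}W_i\le2W_L$.
\end{proof}

\begin{remark}
We record three consequences of the analysis.
\begin{itemize}
\item The functions $v_\ell$ occur only in the proof, so \eqref{fmg} holds for their best choice.
\item If $F$ and $M$ vary from one element of $\mT_L$ to the next, Theorem \ref{thm_cycle} and Lemma \ref{lem_bias} still apply.
After $k$ cycles from zero, $\bE\,\widehat\Phi\le\min\widehat\Phi+2^{-k}\mD(z,\xi^\star)$.
So only the number of cycles changes, from a constant to a logarithm of the required error reduction.
\item By Markov's inequality, with probability at least $1/2$ both the cost and the error of a run are at most four times their bounds.
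The error differs from $J(u)$ by a constant.
If $F$ can be evaluated, we may make $k$ independent runs, abort those that exceed this cost, and keep the smallest $J(u)$.
The failure probability is then at most $2^{-k}$.
\end{itemize}
\end{remark}

\section{Applications to nonlinear PDEs}\label{sec_app}
In this section, $\mT_0$ is a conforming simplicial mesh of $\Omega$, $F(\cdot,\xi)$ is constant on its elements, and $\|\cdot\|$ is the $L^2$ norm.
Except in Section \ref{sec_local}, $\mT_\ell$ arises from shape-regular uniform refinement \cite{Bey}, so that $N_\ell=2^{d\ell}N_0$ and $h_\ell\simeq2^{-\ell}$.
We write $h=h_L$ and $N=N_L$.
Hidden constants never depend on $F$, $L$ or the data.

\subsection{Convex integrands with a Lipschitz gradient}\label{sec_p1}
Let $\Gamma$ be a closed, possibly empty, union of boundary faces of $\mT_0$.
Let $u^\star\in H^{1+s}(\Omega;\bR^m)$, $0<s\le1$, satisfy
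\begin{equation}\label{weak}
\int_\Omega A(\nabla u^\star)\cdot\nabla v\dd x=\langle g,v\rangle
\qquad\text{for all }v\in H^1(\Omega;\bR^m)\text{ with }v|_\Gamma=0 .
\end{equation}
Let $\Pi_\ell$ be a Scott--Zhang operator \cite{SZ} on $\mT_\ell$ whose values on $\Gamma$ depend only on the trace on $\Gamma$.
It satisfies
\begin{equation}\label{sz}
\|u^\star-\Pi_\ell u^\star\|+h_\ell\|\nabla(u^\star-\Pi_\ell u^\star)\|\lesssim h_\ell^{1+s}\|u^\star\|_{H^{1+s}} .
\end{equation}
The input consists of the load vector on $\mT_L$ and the discrete Dirichlet data $(\Pi_\ell u^\star)|_\Gamma$.

\begin{theorem}\label{thm_p1}
Let $F(x,\cdot)$ be convex with a $\beta$-Lipschitz gradient, and let $s<d/2$.
With $\theta=s/d+1/2$, Algorithm \ref{alg_fmg} yields, in $O(N)$ expected operations, a piecewise linear $u_h$ with $u_h=\Pi_Lu^\star$ on $\Gamma$ and
\[
\frac1{2\beta}\bE\|A(\nabla u_h)-A(\nabla u^\star)\|^2\le\bE\,\mD(\nabla u_h,\nabla u^\star)\lesssim\beta h^{2s}\|u^\star\|^2_{H^{1+s}} .
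\]
For $d=2$ and $s=1$, the bound holds with an extra factor $L+1$, at expected cost $O((L+1)^3N)$.
\end{theorem}
\begin{proof}
Let $\bQ_\ell$ consist of the continuous piecewise linear functions on $\mT_\ell$ that vanish on $\Gamma$.
Take $D=\nabla$ and $M=1/\beta$.
With nodal values $v(y)$ and hat functions $\varphi_y$, define
\[
\|v\|^2_{\tS_\ell}=(d+1)\beta\sum_y|v(y)|^2\|\nabla\varphi_y\|^2\simeq\beta h_\ell^{-2}\|v\|^2 .
\]
Each simplex has $d+1$ vertices, so $\tS_\ell\succcurlyeq S_\ell$.
Thus Assumption \ref{asump} holds with $C_0=2^d$, and $\xi^\star=\nabla u^\star$ is an exact field by \eqref{weak}.

With $\Pi_{-1}=0$, split $\Pi_\ell u^\star-\Pi_{\ell-1}u^\star=b_\ell+c_\ell$, where $b_\ell$ carries the nodal values on $\Gamma$ and $c_\ell\in\bQ_\ell$ carries the others.
The functions $b_\ell$ are computable from the input in $O(N)$ operations.
By \eqref{sz},
\[
\|b_\ell\|+\|c_\ell\|\lesssim h_\ell^{1+s}\|u^\star\|_{H^{1+s}} .
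\]
Put $z_\ell=\sum_{i\le\ell}\nabla b_i$ and $v_\ell=\sum_{i\le\ell}c_i$, so that $z_\ell+Dv_\ell=\nabla\Pi_\ell u^\star$.
Then \eqref{sz} and the inverse inequality give $e_\ell^2\lesssim\beta h_\ell^{2s}\|u^\star\|^2_{H^{1+s}}$.
Moreover,
\[
\sum_{\ell=0}^L\Big(\frac{N_\ell}{N_L}\Big)^\theta h_\ell^{2s}\simeq h^{2s}\sum_{j=0}^L2^{-j(d/2-s)} .
\]
If $s<d/2$, the last sum is bounded and $\theta<1$.
If $d=2$ and $s=1$, it equals $L+1$ and $\theta=1$.
Theorem \ref{thm_fmg} and \eqref{breg1} now prove the claims for $u_h=u+\sum_{i\le L}b_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Take $\Gamma=\partial\Omega$.
The Dirichlet data vanish, so \eqref{weak} gives $\mD(\nabla u_h,\nabla u^\star)=J(u_h)-J(u^\star)$.
\end{proof}

For $d\ge3$, the same proof works with $\theta=5/6$ for all $s\le1$, so $s$ need not be known.
Examples are $F(\xi)=\sqrt{1+|\xi|^2}$, with no bound on the slope of $u^\star$; the integrand $F(\xi)=\frac12(|\xi|-1)_+^2$; and $F(\xi)=\frac12|\mathcal A\xi|^2$ for any linear map $\mathcal A$.
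The last one includes least-squares formulations of first-order systems with constant coefficients and no zeroth-order terms, whether elliptic or not.

\subsection{Nonsmooth integrands}
The cost in Theorem \ref{thm_fmg} does not depend on $\beta$.
Smoothing in the sense of Moreau and Nesterov \cite{Nes05} can therefore be used at no extra cost.

\begin{corollary}\label{cor_ns}
Let $F(x,\cdot):\bR^{m\times d}\to\bR\cup\{+\infty\}$ be proper, closed and convex, with a proximal map computable in $O(1)$ operations.
Suppose that $u^\star\in H^1_0\cap H^{1+s}$ and $\sigma^\star\in L^2$ satisfy $\sigma^\star\in\partial F(\nabla u^\star)$ almost everywhere and $-\dv\sigma^\star=g$, where $0<s\le1$ and $s<d/2$.
Let positive bounds $U\ge\|u^\star\|_{H^{1+s}}$ and $P\ge\|\sigma^\star\|$ be given.
Then $O(N)$ expected operations yield a piecewise linear $u_h\in H^1_0$ and a piecewise constant $\xi_h$ with
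\[
\bE\|\nabla u_h-\xi_h\|^2\lesssim h^{2s}U^2,\qquad
\bE\Big|\int_\Omega F(\xi_h)\dd x-\langle g,u_h\rangle-J(u^\star)\Big|\lesssim h^sUP .
\]
If $F(x,\cdot)$ is $\Lambda$-Lipschitz and $P=\Lambda|\Omega|^{1/2}$, then also $\bE\,[J(u_h)-J(u^\star)]\lesssim h^sUP$.
\end{corollary}
\begin{proof}
Let $\gamma=h^sU/P$ and $F_\gamma(\zeta)=\min_\xi\{F(\xi)+|\zeta-\xi|^2/(2\gamma)\}$.
This function is convex, and its gradient is $\gamma^{-1}$-Lipschitz and computable from the proximal map.
For $\zeta=\xi^\star:=\nabla u^\star+\gamma\sigma^\star$ the minimum is attained at $\nabla u^\star$.
Hence $\nabla F_\gamma(\xi^\star)=\sigma^\star$, and $\xi^\star$ is an exact field for $F_\gamma$.

Run the algorithm of Theorem \ref{thm_p1} on $F_\gamma$, and let $\xi_h$ be the minimizer for $\zeta=\nabla u_h$.
With $v_\ell=\Pi_\ell u^\star$ we have $e_\ell^2\lesssim\gamma^{-1}h_\ell^{2s}U^2+\gamma P^2$.
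So Theorem \ref{thm_fmg} gives $\bE\,\mD_\gamma(\nabla u_h,\xi^\star)\lesssim h^sUP$ for the Bregman divergence of $F_\gamma$.
Inserting the two minimizers shows that
\begin{gather*}
\mD_\gamma(\nabla u_h,\xi^\star)=X+\frac1{2\gamma}\|\nabla u_h-\xi_h-\gamma\sigma^\star\|^2,\\
X=\int_\Omega\big(F(\xi_h)-F(\nabla u^\star)-\sigma^\star\cdot(\xi_h-\nabla u^\star)\big)\dd x\ge0 .
\end{gather*}
This proves the first estimate and $\bE X\lesssim h^sUP$.
The quantity in the second estimate equals $X+\int_\Omega\sigma^\star\cdot(\xi_h-\nabla u_h)\dd x$, so that estimate follows too.
In the Lipschitz case $\|\sigma^\star\|\le P$, and replacing $F(\xi_h)$ by $F(\nabla u_h)$ changes the integral by at most $P\|\nabla u_h-\xi_h\|$.
\end{proof}

Subject to the regularity assumed, this covers total variation, Bingham-type energies and pointwise gradient constraints.
For comparison, the $O(1/k)$ bounds of \cite{Nes05,JLLO} call for a number of fine-grid iterations of order $h^{-s}$ to reach this accuracy.

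\subsection{Locally refined meshes}\label{sec_local}
Let $\mT_0,\dots,\mT_L$ be given nested conforming simplicial meshes with $2N_{\ell-1}\le N_\ell\le C_0N_{\ell-1}$.
Take $\bQ_\ell$, $D$ and $M$ as in Section \ref{sec_p1}, with $\Gamma=\partial\Omega$.
Suppose that each mesh has a Poisson preconditioner of linear cost with $S_\ell\preccurlyeq\tS_\ell\preccurlyeq\chi S_\ell$.
For bisection meshes such preconditioners are constructed in \cite{CNX}.

\begin{corollary}
Let $F(x,\cdot)$ be convex with a $\beta$-Lipschitz gradient, and let $u^\star\in H^1_0$ minimize \eqref{primal}.
Suppose that, for some $0<a<1/2$,
\[
\|\nabla u^\star\|\le U,\qquad E_\ell:=\min_{v\in\bQ_\ell}\|\nabla(u^\star-v)\|\le UN_\ell^{-a},\quad0\le\ell\le L .
\]
Then Algorithm \ref{alg_fmg} with $\theta=a+1/2$ takes $O(N)$ expected operations, and
\[
\bE\,[J(u)-J(u^\star)]\le C\beta U^2N^{-2a},\qquad C=C(a,\chi,C_0,N_0).
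\]
\end{corollary}
\begin{proof}
Let $z_\ell=0$, let $v_\ell$ attain $E_\ell$, and put $E_{-1}=\|\nabla u^\star\|$.
By orthogonality, $\|\nabla(v_\ell-v_{\ell-1})\|\le E_{\ell-1}$.
So $e_\ell^2\le\beta(E_\ell^2+\chi E_{\ell-1}^2)\le C\beta U^2N_\ell^{-2a}$.
Since $2a<\theta<1$, Theorem \ref{thm_fmg} gives both claims.
\end{proof}

\subsection{The mixed discretization of quasilinear elliptic equations}
Finally, we consider the model problem of \cite{GZ} in three dimensions:
\[
\dv\big(\nu(|\nabla u^\star|)\nabla u^\star\big)=g_0\ \text{ in }\Omega,\qquad u^\star=g_D\ \text{ on }\partial\Omega,
\]
with $g_0\in L^2(\Omega)$ and $g_D\in H^{1/2}(\partial\Omega)$.
The difference quotients of $t\mapsto\nu(t)t$ are assumed to lie in $[\nu_-,\nu_+]\subset(0,\infty)$, and $\kappa=\nu_+/\nu_-$.
Theorem \ref{thm_p1} applies with $\beta=\nu_+$.
We can also use the lowest-order Raviart--Thomas space $\mathrm{RT}_L$, as in \cite{GZ}, and satisfy the discrete conservation law exactly.
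Let $Q_\ell$ be the $L^2$ projection onto piecewise constants on $\mT_\ell$.
The input consists of $Q_Lg_0$ and the means of $g_D$ on the boundary faces.
An evaluation of the inverse of $t\mapsto\nu(t)t$ counts as one operation.

\begin{theorem}\label{thm_rt}
Suppose that $\partial\Omega$ is connected and that $\sigma^\star=\nu(|\nabla u^\star|)\nabla u^\star\in H^s(\Omega;\bR^3)$ with $1/2<s\le1$.
Then $O(N)$ expected operations, with a constant independent of $\nu$, yield $\sigma_h\in\mathrm{RT}_L$ with $\dv\sigma_h=Q_Lg_0$ and
\[
\bE\|\sigma_h-\sigma^\star\|^2\lesssim\kappa\,h^{2s}\big(\|\sigma^\star\|_{H^s}^2+\|g_0\|^2\big).
\]
\end{theorem}
\begin{proof}
We exchange the roles of flux and gradient.
Let the integrand in Assumption \ref{asump} be the complementary energy, whose gradient is the inverse of $\xi\mapsto\nu(|\xi|)\xi$.
It is $\nu_+^{-1}$-strongly convex with a $\nu_-^{-1}$-Lipschitz gradient, so we take $M=\nu_-$.
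Let $\bQ_\ell$ be the lowest-order N\'ed\'elec space without boundary conditions, $D=\curl$, and $\tS_\ell$ six times the diagonal of $S_\ell$ in the edge basis (cf.\ \cite{Hip}).
A tetrahedron has six edges, so Assumption \ref{asump} holds.
For the load
\[
\langle g,v\rangle=\int_{\partial\Omega}g_D\curl v\cdot\mathbf n\dd S=\int_\Omega\nabla u^\star\cdot\curl v\dd x,
\]
the field $\xi^\star=\sigma^\star$ is exact.

\textbf{Step 1: the offsets.}
Choose $t_0\in\mathrm{RT}_0$ with $\dv t_0=Q_0g_0$ and $\|t_0\|\lesssim\|g_0\|$.
For $\ell\ge1$, the function $(Q_\ell-Q_{\ell-1})g_0$ has mean zero on each $K\in\mT_{\ell-1}$.
Solving a system of fixed size on each $K$ gives $t_\ell\in\mathrm{RT}_\ell$ with this divergence and with zero normal trace on the faces of $\mT_{\ell-1}$.
By scaling, $\|t_\ell\|\lesssim h_\ell\|g_0\|$.
Put $y_\ell=\sum_{i\le\ell}t_i$ and $z_\ell=Q_\ell y_\ell$; all these fields are computed in $O(N)$ operations.
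Then $\dv y_\ell=Q_\ell g_0$.
On each element the gradient of $y_\ell$ is $\frac13\dv y_\ell$ times the identity, so
\begin{equation}\label{offs}
\|y_\ell-z_\ell\|+\|z_\ell-z_{\ell-1}\|\lesssim h_\ell\|g_0\| .
\end{equation}

\textbf{Step 2: the comparison functions.}
The canonical interpolant $\pi_\ell$ onto $\mathrm{RT}_\ell$ preserves face fluxes and satisfies $\|\sigma^\star-\pi_\ell\sigma^\star\|\lesssim h_\ell^s\|\sigma^\star\|_{H^s}$ \cite{BBF,EG}.
Thus $w_\ell=\pi_\ell\sigma^\star-y_\ell$ is divergence free.
Since $\partial\Omega$ is connected, $w_0=\curl c_0$ for some $c_0\in\bQ_0$, and by finite dimensionality we may take $\|c_0\|^2_{\tS_0}\lesssim\nu_-^{-1}\|w_0\|^2$.

For $\ell\ge1$, the field $\delta_\ell=w_\ell-w_{\ell-1}$ is divergence free and has zero total flux through each face of $\mT_{\ell-1}$.
We construct $c_\ell\in\bQ_\ell$ with $\curl c_\ell=\delta_\ell$ by prescribing its edge circulations.
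Set them to zero on the fine edges that lie on coarse edges.
On each coarse face, choose them on the three interior edges so as to match the fluxes through the three corner triangles.
The flux through the middle triangle then matches too, since the total is zero.
In each coarse tetrahedron, the remaining discrepancy is divergence free with zero normal trace.
Such fields are described by eight interior face fluxes subject to seven independent conditions.
They are therefore multiples of the curl of the basis function of the interior edge, and this fixes the last circulation.

Each circulation is bounded by a constant times the largest fine-face flux of $\delta_\ell$ in a coarse element containing the edge.
By scaling,
\[
\|c_\ell\|^2_{\tS_\ell}\lesssim\nu_-^{-1}\|\delta_\ell\|^2\lesssim\nu_-^{-1}h_\ell^{2s}\big(\|\sigma^\star\|^2_{H^s}+\|g_0\|^2\big).
\]

\textbf{Step 3: conclusion.}
For $v_\ell=\sum_{i\le\ell}c_i$ we have
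\[
z_\ell+\curl v_\ell-\sigma^\star=(z_\ell-y_\ell)+(\pi_\ell\sigma^\star-\sigma^\star).
\]
Hence $e_\ell^2\lesssim\nu_-^{-1}h_\ell^{2s}(\|\sigma^\star\|^2_{H^s}+\|g_0\|^2)$.
Apply Theorem \ref{thm_fmg} with $\theta=5/6$ and set $\sigma_h=y_L+\curl u$.
Strong convexity gives $\|z_L+\curl u-\sigma^\star\|^2\le2\nu_+\mD(z_L+\curl u,\sigma^\star)$, and \eqref{offs} completes the proof.
\end{proof}

The factor $\kappa$ in this error bound comes from converting energy into the $L^2$ norm, just as in C\'ea's lemma for the exact discrete solution.
It does not enter the cost.

\section{Conclusion}
We have graded the inexactness of a projection across a mesh hierarchy, so that its bias has the order of the a priori discretization error and its equilibrium can be approached at a rate independent of the integrand.
For convex integrands with a Lipschitz gradient that are piecewise constant in space on the initial mesh, this attains every approximation rate $N^{-a}$ with $a<1/2$ that the given hierarchy supports, at linear expected cost and without strong convexity.

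The results are theoretical: the constants have not been optimized, and we report no numerical experiments.
Three questions remain open.
The first is whether the sampling can be made deterministic.
The second is whether linear cost is possible for $a\ge1/2$, which would remove the logarithms in two dimensions and is needed for higher-order elements.
The third is whether locally refined meshes, which we have taken as given, can also be generated at a cost independent of the condition number.

\begin{thebibliography}{99}
\small

\bibitem{Bey}
{\sc J.~Bey}, {\em Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes}, Numer. Math., 85 (2000), pp.~1--29.

\bibitem{BBF}
{\sc D.~Boffi, F.~Brezzi, and M.~Fortin}, {\em Mixed Finite Element Methods and Applications}, Springer, 2013.

\bibitem{BPX}
{\sc J.~H. Bramble, J.~E. Pasciak, and J.~Xu}, {\em Parallel multilevel preconditioners}, Math. Comp., 55 (1990), pp.~1--22.

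\bibitem{Bra}
{\sc A.~Brandt}, {\em Multi-level adaptive solutions to boundary-value problems}, Math. Comp., 31 (1977), pp.~333--390.

\bibitem{BGLP}
{\sc M.~Brunner, G.~Gantner, C.~Lietz, and D.~Praetorius}, {\em Quasi-optimal complexity of iterative Galerkin methods driven by an elliptic reconstruction error estimator}, arXiv:2605.20057, 2026.

\bibitem{CP}
{\sc C.~Carstensen and P.~Plech\'a\v{c}}, {\em Numerical solution of the scalar double-well problem allowing microstructure}, Math. Comp., 66 (1997), pp.~997--1026.

\bibitem{CHW}
{\sc L.~Chen, X.~Hu, and S.~M. Wise}, {\em Convergence analysis of the fast subspace descent method for convex optimization problems}, Math. Comp., 89 (2020), pp.~2249--2282.

\bibitem{CKL}
{\sc L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst~Gutenberg, and S.~Sachdeva}, {\em Maximum flow and minimum-cost flow in almost-linear time}, in Proc. FOCS, 2022.

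\bibitem{CNX}
{\sc L.~Chen, R.~H. Nochetto, and J.~Xu}, {\em Optimal multilevel methods for graded bisection grids}, Numer. Math., 120 (2012), pp.~1--34.

\bibitem{CW}
{\sc L.~Chen and J.~Wei}, {\em Accelerated transformed primal dual methods for smooth convex optimization problems with affine equality constraints}, arXiv:2611.17026, 2026.

\bibitem{EG}
{\sc A.~Ern and J.-L. Guermond}, {\em Finite Elements I: Approximation and Interpolation}, Springer, 2021.

\bibitem{GHPS}
{\sc G.~Gantner, A.~Haberl, D.~Praetorius, and S.~Schimanko}, {\em Rate optimality of adaptive finite element methods with respect to overall computational costs}, Math. Comp., 90 (2021), pp.~2011--2040.

\bibitem{GO}
{\sc M.~Griebel and P.~Oswald}, {\em Greedy and randomized versions of the multiplicative Schwarz method}, Linear Algebra Appl., 437 (2012), pp.~1596--1610.

\bibitem{Gue}
{\sc J.-L. Guermond}, {\em Stabilization of Galerkin approximations of transport equations by subgrid modeling}, M2AN Math. Model. Numer. Anal., 33 (1999), pp.~1293--1316.

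\bibitem{GZ}
{\sc R.~Guo and J.~Zou}, {\em Inexact projected preconditioned gradient methods with variable metrics: a Lyapunov convergence theory (extended version)}, arXiv preprint, 2025.

\bibitem{Hip}
{\sc R.~Hiptmair}, {\em Multigrid method for $H(\mathrm{div})$ in three dimensions}, Electron. Trans. Numer. Anal., 6 (1997), pp.~133--152.

\bibitem{JLLO}
{\sc M.~Jacobs, F.~L\'eger, W.~Li, and S.~Osher}, {\em Solving large-scale optimization problems with a convergence rate independent of grid size}, SIAM J. Numer. Anal., 57 (2019), pp.~1100--1123.

\bibitem{JZ}
{\sc R.~Johnson and T.~Zhang}, {\em Accelerating stochastic gradient descent using predictive variance reduction}, in Adv. Neural Inf. Process. Syst. 26, 2013.

\bibitem{KQR}
{\sc J.~Kone\v{c}n\'y, Z.~Qu, and P.~Richt\'arik}, {\em Semi-stochastic coordinate descent}, Optim. Methods Softw., 32 (2017), pp.~993--1005.

\bibitem{Loi}
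{\sc S.~Loisel}, {\em Algorithm MGB to solve highly nonlinear elliptic PDEs in $\tilde O(n)$ FLOPS}, arXiv:2306.10183, 2023.

\bibitem{Nes}
{\sc Y.~Nesterov}, {\em Introductory Lectures on Convex Optimization: A Basic Course}, Kluwer, 2004.

\bibitem{Nes05}
{\sc Y.~Nesterov}, {\em Smooth minimization of non-smooth functions}, Math. Program., 103 (2005), pp.~127--152.

\bibitem{Park}
{\sc J.~Park}, {\em Additive Schwarz methods for convex optimization as gradient methods}, SIAM J. Numer. Anal., 58 (2020), pp.~1495--1530.

\bibitem{SCKR}
{\sc A.~Salim, L.~Condat, D.~Kovalev, and P.~Richt\'arik}, {\em An optimal algorithm for strongly convex minimization under affine constraints}, in Proc. AISTATS, 2022.

\bibitem{SZ}
{\sc L.~R. Scott and S.~Zhang}, {\em Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp., 54 (1990), pp.~483--493.

\bibitem{ST}
{\sc D.~A. Spielman and S.-H. Teng}, {\em Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~835--885.

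\bibitem{Tad}
{\sc E.~Tadmor}, {\em Convergence of spectral methods for nonlinear conservation laws}, SIAM J. Numer. Anal., 26 (1989), pp.~30--44.

\bibitem{TX}
{\sc X.-C. Tai and J.~Xu}, {\em Global and uniform convergence of subspace correction methods for some convex optimization problems}, Math. Comp., 71 (2002), pp.~105--124.

\bibitem{Vose}
{\sc M.~D. Vose}, {\em A linear algorithm for generating random numbers with a given distribution}, IEEE Trans. Software Eng., 17 (1991), pp.~972--975.

\bibitem{XZ}
{\sc L.~Xiao and T.~Zhang}, {\em A proximal stochastic gradient method with progressive variance reduction}, SIAM J. Optim., 24 (2014), pp.~2057--2075.

\bibitem{Yav}
{\sc I.~Yavneh}, {\em Coarse-grid correction for nonelliptic and singular perturbation problems}, SIAM J. Sci. Comput., 19 (1998), pp.~1682--1699.

\bibitem{ZYWAL}
{\sc T.~Zhao, M.~Yu, Y.~Wang, R.~Arora, and H.~Liu}, {\em Accelerated mini-batch randomized block coordinate descent method}, in Adv. Neural Inf. Process. Syst. 27, 2014.

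\end{thebibliography}
\end{document}
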